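# Global influence from degree observations: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lugosi, Neu and Olkhovskaya showed that in stochastic block models and Chung–Lu graphs one can learn to select nodes with large connected components while observing only degrees. We give a short, self-contained proof of their regret theorem. It uses neither branching processes nor the theory of the giant component, and it treats the subcritical, critical and supercritical regimes together. We obtain the instance-dependent bound in all cases, and the worst-case bound for Chung–Lu graphs, with smaller constants and fewer assumptions. For block models, we show that the worst-case bound is false as originally stated, whatever the algorithm, and we prove it with an explicit model-dependent factor.

## 1. Introduction

In online influence maximization, a learner repeatedly places information at a node of a random network and is rewarded for every node that it reaches. The full spread is hard to measure, whereas the neighbours of the chosen node are easy to count. The main result of Lugosi, Neu and Olkhovskaya (2019, 2021), abbreviated LNO below, is that these counts suffice in stochastic block models and Chung–Lu graphs: a bandit algorithm rewarded with degrees has small regret for component sizes (LNO 2021, Section 3.2).

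The difficulty lies in showing that a node with nearly optimal expected degree has nearly optimal influence. LNO do this in eleven lemmas, passing to a multi-type branching process and treating the two regimes separately. We work in the finite graph and need three lemmas, all resting on the deletion of one or two vertices.

One part of the original statement needs a correction. Its worst-case bound has the absolute constant 18, and for block models no absolute constant is possible. We prove the bound with an explicit factor instead. The original constant is recovered unless some community is close to critical on its own, and in every model once the horizon is long enough.

The remainder of this section fixes notation. Section 2 states the results, and Section 3 relates them to earlier work. Sections 4 and 5 contain the proofs.

### 1.1 Problem setup

Let $G,G_1,G_2,\dots$ be independent random graphs on $V=[n]$. Each edge $ij$ is present with unknown probability $p_{ij}=p_{ji}$, independently of the others, and $p_{ii}=0$. Write $C_i$ for the component of $i$ in $G$, and put
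$$c_i=\mathbb E|C_i|,\qquad \mu_i=\sum_j p_{ij},\qquad c^*=\max_i c_i,\qquad \mu^*=\max_i\mu_i .$$
In round $t=1,\dots,T$, where $T\ge2$, the learner selects a node $A_t$ and sees only its degree in $G_t$.

Fix $\alpha\in(0,1)$ and list the nodes in increasing order of $c_i$. Let $V^*_\alpha$ consist of those in positions $\lceil(1-\alpha)n\rceil,\dots,n$, so that $|V_\alpha^*|\ge\alpha n$. Let $c^*_\alpha$ and $\mu^*_\alpha$ be the minima of $c_i$ and $\mu_i$ over $V^*_\alpha$. The *quantile regret* and the gaps are
$$R_T^\alpha=\mathbb E\sum_{t=1}^T(c^*_\alpha-c_{A_t}),\qquad \Delta_i=(c^*_\alpha-c_i)_+,\qquad \delta_i=(\mu^*_\alpha-\mu_i)_+,$$
and $\Delta_{\max}=\max_i\Delta_i$. (The sign in the definition of $\delta_i$ is misprinted in LNO.)

### 1.2 Two random graph models

**Chung–Lu model.** Here $p_{ij}=w_iw_j/n<1$ for $i\ne j$, with positive weights $w_i$.

**Stochastic block model.** The nodes are divided into a fixed number of communities $H_l$ of sizes $\pi_ln$. Distinct nodes $i\in H_l$ and $j\in H_m$ have $p_{ij}=K_{lm}/n$. The proportions $\pi_l>0$ and the symmetric matrix $K$, whose entries are positive, do not depend on $n$. The model is subcritical or supercritical according as the largest eigenvalue of $(K_{lm}\pi_m)$ is below or above one. Like LNO, we assume throughout that
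$$K_{lm}=k\quad\text{for all }l\ne m .$$
In the supercritical regime they also assume $K_{ll}>k$, which we do not need.

Let $\bar K$ be the largest entry of $K$, and put $\theta_l=\pi_l(K_{ll}-k)$. Then
$$\mu_i=k+\theta_l-K_{ll}/n\qquad (i\in H_l).\tag{1}$$
Define
$$r_m=\begin{cases}1-\theta_m,&\theta_m<1,\\ \theta_m-1+k/\bar K,&\theta_m\ge1,\end{cases}\qquad L=\max\Big(\{1\}\cup\{1/r_m:\ \theta_m<\max_l\theta_l\}\Big).$$
For Chung–Lu graphs, set $L=1$.

## 2. Learning with degree feedback

Let $h=\log(1/(1-\alpha))$. Draw a uniform subset $V_0\subseteq V$ of size $\lceil(\log T)/h\rceil$, which we assume is at most $n$, and let $\mathcal E=\{V_0\cap V^*_\alpha\ne\emptyset\}$. Write $d(x,y)=y-x+x\log(x/y)$. The algorithm is that of LNO.

> **Algorithm $d$-UCB$(V_0)$.** Play every node of $V_0$ once. Afterwards, in round $t+1$, play a node of $V_0$ that maximizes
> $$U_i(t)=\sup\{y:\ N_i(t)\,d(\hat\mu_i(t),y)\le3\log t\}.$$
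> Here $N_i(t)$ is the number of plays of $i$ in the first $t$ rounds, and $\hat\mu_i(t)$ is the average degree seen in those plays.

**Theorem 1.** *Consider any Chung–Lu graph, or a stochastic block model with $n$ sufficiently large. The regret of $d$-UCB$(V_0)$ satisfies both*
$$R^\alpha_T\le\mathbb E\left[\left.\sum_{i\in V_0:\,\Delta_i>0}\Delta_i\left(\frac{\mu^*_\alpha(8+24\log T)}{\delta_i^2}+3\right)\right|\mathcal E\right]+\Delta_{\max}\tag{2}$$
*and*
$$R^\alpha_T\le2Lc^*\sqrt{\frac{T\mu^*(2+3\log T)^2}{h}}+\left(\frac{3\log T}{h}+1\right)\Delta_{\max}.\tag{3}$$
*In a block model, $L$ can be replaced by $1$ when $T$ exceeds a threshold depending only on the model and $\alpha$.*

For block models, the required size of $n$ depends only on the model, provided that communities with equal $\theta_l$ have equal sizes. Otherwise, degree gaps of order $1/n$ can occur, a case that the original proof does not consider. Then $n\ge n_0T$ suffices, with $n_0$ depending on the model and $\alpha$.

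LNO state (2) with $18+27\log T$ in place of $8+24\log T$. They state (3) with $18$ in place of $2L$ and $4$ in place of $1$. Theorem 1 therefore contains their first bound in every case. It contains their second bound:

- for all Chung–Lu graphs;
- for block models with $L\le9$, for example when every $|\theta_m-1|\ge1/9$;
- for every block model once $T$ is large.

The next result shows that their second bound cannot hold without some such restriction.

**Proposition 2.** *For every $T\ge 2$ there is a pair of subcritical block models, and also a pair of supercritical ones, with $K_{ll}>k$, $\mu^*\le2$ and the following property. For all large even $n$, any learner with degree feedback has $R_T^{1/4}\ge c^*T/8$ in at least one model of the pair.*

With an absolute constant in place of $2L$, the right side of (3) would be $O(c^*\sqrt T\log T)$ on these models. This is less than $c^*T/8$ for large $T$.

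## 3. Discussion

**Previous work.** In the subcritical regime, LNO approximate component sizes by total progenies and estimate the error. In the supercritical regime, they use the giant component theory of Bollobás, Janson and Riordan (2007), and order survival probabilities by iterating a nonlinear operator from a Perron eigenvector. Lemmas 3–5 replace both arguments, and the proof of Theorem 1 quotes no result on random graphs. We do not revisit their results on censored feedback, unknown horizons or Kronecker graphs.

Several of our ingredients are known. Identity (5) is the change of measure of Ráth (2017, Lemma 2.1 and Remark 2.2), who deletes one and two vertices to compute the mean component size in subcritical Erdős–Rényi graphs. It is closely related to the Wald identity for epidemics of Ball (1986). What we add is its use to compare communities in all regimes at once. Lichev, Mitsche and Perarnau (2022, Lemma 2.4) compare two vertices by first exposing the rest of the graph, as we do in Lemma 3, in a model with prescribed degrees. Lemma 6 condenses the usual kl-UCB analysis (Cappé et al., 2013), using LNO's observation that a Poisson bound on the moment generating function is enough.

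**Tightness of the regret bounds.** Proposition 2 shows that a model-dependent factor is necessary in (3), although we do not claim that $L$ is always optimal. The factor is lost at two places in LNO (2021). In Section 8.1, the quantity $(1-(K_{ll}-k)/2)^{-1}$ is bounded by $2$, a step that needs $K_{ll}-k\le1$. In the last lemma of Section 8.2, survival probabilities are replaced by their maximum in a sum whose coefficients, for block models, can have both signs.

## 4. From degrees to influence

We show that, for all nodes $i,j$,
$$c_j-c_i\le1.1\,Lc^*(\mu_j-\mu_i)_++\eta c^*.\tag{4}$$
For Chung–Lu graphs this holds for every $n$ with $\eta=0$. For block models it holds for large $n$ with $\eta=O(n^{-1/2})$, and with $\eta=0$ if communities with equal $\theta_l$ have equal sizes.

### 4.1 Chung–Lu model

**Lemma 3.** *For arbitrary edge probabilities and $i\ne j$,*
$$c_j-c_i\le c^*\sum_{u\ne i,j}(p_{ju}-p_{iu})_+ .$$

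*Proof.* Fix $v\notin\{i,j\}$, and let $S_v$ be its component in $G-\{i,j\}$. Reveal all edges except those between $\{i,j\}$ and $S_v$.

If $i$ and $j$ are connected in $G-S_v$, then $v$ belongs to both $C_i$ and $C_j$ or to neither. Otherwise, since a path can enter $S_v$ only from $i$ or $j$, each of the two is connected to $v$ exactly when it has a neighbour in $S_v$. The conditional expectation of $\mathbb I\{v\in C_j\}-\mathbb I\{v\in C_i\}$ is therefore either zero or
$$\prod_{u\in S_v}(1-p_{iu})-\prod_{u\in S_v}(1-p_{ju})\le\sum_{u\in S_v}(p_{ju}-p_{iu})_+,$$
where the inequality follows by changing one factor at a time.

Take expectations and sum over $v$, using $\sum_v\mathbb P(u\in S_v)\le c_u$. The two remaining nodes, $i$ and $j$, together contribute equally to $|C_i|$ and $|C_j|$. ∎

In a Chung–Lu graph, the differences $p_{ju}-p_{iu}=(w_j-w_i)w_u/n$, for $u\ne i,j$, have a common sign and add up to $\mu_j-\mu_i$. Hence $c_j-c_i\le c^*(\mu_j-\mu_i)_+$, which proves (4).

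### 4.2 Stochastic block model

Assume $n\ge2\bar K$. Constants in $O(\cdot)$ depend only on the model, and bounds on random variables hold for every outcome.

Let $C$ be the component of a uniform random node $v$, chosen independently of $G$, and put
$$Y=\frac{|C|}{n}\in(0,1],\qquad Y_l=\frac{|C\cap H_l|}{|H_l|}=O(Y).$$
Since $\mathbb P(u\in C)=c_u/n$, we have $n\mathbb EY_l=c_u$ for $u\in H_l$. It follows that $c^*\min_l\pi_l\le n\mathbb EY\le c^*$. Define
$$\Lambda_l=\sum_mK_{lm}\pi_mY_m=kY+\theta_lY_l,\qquad y_l=1-e^{-\Lambda_l},\qquad W_l=y_l-Y_l .$$
As $K$ has positive entries, there is a constant $a>0$ with $aY\le y_l\le\Lambda_l\le\bar KY$.

One expects $y_l$ to approximate $Y_l$. The next lemma controls the error on the scale $\varepsilon=c^*n^{-3/2}$.

**Lemma 4.** *For every $l$, we have $\mathbb EW_l=-1/n+O(\varepsilon)$ and $\mathbb E[Y|W_l|]=O(\varepsilon)$.*

*Proof.* For $S\subseteq V$, let $q(S)=\prod_m(1-K_{lm}/n)^{|S\cap H_m|}$. This is the probability that a given node of $H_l\setminus S$ has no neighbour in $S$. Write $q=q(C)$, so that $q=e^{-\Lambda_l}+O(Y/n)$ and $q^{\pm1}=1+O(Y)$.

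Condition on $v$, and let $U\subseteq H_l\setminus\{v\}$. For a set $S$ disjoint from $U$, we have $C=S$ exactly when $S$ is the component of $v$ in $G-U$ and no edge joins $S$ to $U$. These two events are independent, and the second has probability $q(S)^{|U|}$. Dividing by this probability and summing over $S$ gives
$$\mathbb E\big[\mathbb I\{C\cap U=\emptyset\}\,q^{-|U|}\ \big|\ v\big]=1.\tag{5}$$

For $u\in H_l$, set $\xi_u=\mathbb I\{u\notin C\}/q-1$. If $u=v$, then $\xi_u=-1$. By (5) with $|U|=1$ and $|U|=2$, the other $\xi_u$ have conditional mean zero, and $\mathbb E[\xi_u\xi_{u'}]=0$ for all $u\ne u'$. Moreover $|\xi_u|\le\mathbb I\{u\in C\}+O(Y)$, so $\mathbb E\xi_u^2=O(c^*/n)$. The average of the $\xi_u$, namely $Z=(1-Y_l)/q-1$, thus satisfies
$$\mathbb EZ=-1/n,\qquad \mathbb EZ^2=O(c^*/n^2).$$
Since $\mathbb EY^2\le c^*/n$, Cauchy–Schwarz gives $\mathbb E[Y|Z|]=O(\varepsilon)$. Both claims now follow from
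$$W_l=qZ+O(Y/n)=Z+O(Y|Z|+Y/n).\qquad ∎$$

**Lemma 5.** *Let $j\in H_l$ and $i\in H_m$. If $\theta_l=\theta_m$, then $c_j-c_i=O(c^*/\sqrt n)$. If $\theta_l>\theta_m$, then for all large $n$,*
$$0<c_j-c_i\le1.1\,c^*(\mu_j-\mu_i)/r_m .$$

*Proof.* Suppose $\theta_l\ge\theta_m$. Let $D$ be the slope of the chord of $y\mapsto-\log(1-y)$ between $y_l$ and $y_m$, or the derivative if these coincide. Then $\Lambda_l-\Lambda_m=D(y_l-y_m)$ and $1\le D=1+O(Y)$. Substituting the definitions of $\Lambda$ and $W$ gives
$$(D-\theta_m)(Y_l-Y_m)=(\theta_l-\theta_m)Y_l+D(W_m-W_l).\tag{6}$$
Put $\Gamma=\max(D-\theta_m,r_m)$, so that $r_m\le\Gamma=O(1)$. We claim that
$$c_j-c_i=(\theta_l-\theta_m)\,n\mathbb E[Y_l/\Gamma]+O(c^*/\sqrt n).\tag{7}$$

*Case $\theta_m<1$.* Here $\Gamma=D-\theta_m$ and $D/\Gamma=1/(1-\theta_m)+O(Y)$. Divide (6) by $\Gamma$ and take expectations. By Lemma 4, the last term contributes $O(\varepsilon)$, because the two terms $-1/n$ cancel. Multiplying by $n$ gives (7).

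*Case $\theta_m\ge1$.* Let $W=|W_l|+|W_m|$. For $s\in\{l,m\}$,
$$W_s\ge\Lambda_s-\Lambda_s^2/2-Y_s\ge kY-\bar K^2Y^2/2 .$$
So $W_s<0$ forces $Y>2k/\bar K^2$, and hence $|W_s|=W_s+O(Y|W_s|)$. Lemma 4 then gives $\mathbb EW=O(\varepsilon)$.

Next, for $s\in\{l,m\}$,
$$\frac{\Lambda_s}{y_s}=\theta_s+\frac{kY-\theta_sW_s}{y_s}\ge\theta_m+\frac k{\bar K}-O(W/Y).$$
The power series of the logarithm now gives
$$D=1+\sum_{b\ge1}\frac{y_l^b+y_l^{b-1}y_m+\dots+y_m^b}{b+1}\ \ge\ \frac{\Lambda_l}{y_l}+\frac{\Lambda_m}{y_m}-1\ \ge\ \theta_m+r_m-O(W/Y).$$
Thus $\Gamma=D-\theta_m+O(W/Y)$. Since $Y_l-Y_m=O(Y)$, equation (6) becomes
$$\Gamma(Y_l-Y_m)=(\theta_l-\theta_m)Y_l+O(W).$$
Dividing by $\Gamma$, taking expectations and multiplying by $n$ again gives (7).

Equation (7) proves the assertion for $\theta_l=\theta_m$. For $\theta_l>\theta_m$, Lemma 4 gives
$$\mathbb EY_l=\mathbb Ey_l-\mathbb EW_l\ge a\mathbb EY-O(\varepsilon).$$
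For large $n$, the quantity $n\mathbb E[Y_l/\Gamma]$ therefore lies between a positive constant times $c^*$ and $c^*/r_m$. By (1), $\mu_j-\mu_i\to\theta_l-\theta_m>0$, so (7) yields both inequalities. ∎

If $\theta_l=\theta_m$ and $\pi_l=\pi_m$, then $c_j=c_i$ by symmetry. Together with Lemma 5, this proves (4) for block models.

## 5. Proofs of Theorem 1 and Proposition 2

**Lemma 6.** *Fix $V_0$, and suppose that it contains a node $o$ with $\mu_o\ge b$. If $i\in V_0$ and $\mu_i=b-\delta<b$, then*
$$\mathbb EN_i(T)\le3+b(8+24\log T)/\delta^2.$$

*Proof.* We may draw an independent sequence of degrees for each node in advance. Let $\hat\mu_{j,s}$ be the average of the first $s$ degrees of node $j$. Each such degree $X$ satisfies
$$\mathbb Ee^{\lambda X}=\prod_u\big(1+p_{ju}(e^\lambda-1)\big)\le e^{\mu_j(e^\lambda-1)}.$$
By Chernoff's method, $e^{-sd(x,\mu_j)}$ bounds $\mathbb P(\hat\mu_{j,s}\ge x)$ for $x\ge\mu_j$, and bounds $\mathbb P(\hat\mu_{j,s}\le x)$ for $x\le\mu_j$.

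If $U_o(t)<b$, then for some $s\le t$ we have $\hat\mu_{o,s}<\mu_o$ and $sd(\hat\mu_{o,s},\mu_o)>3\log t$. This has probability at most $t\cdot t^{-3}$, so the expected number of such $t$ is less than $2$.

Apart from these rounds and its initial play, $i$ is chosen only when $U_i(t)\ge b$. Put $x=b-\delta/2$ and $s=N_i(t)$. Then either $\hat\mu_{i,s}\ge x$, or $sd(x,b)\le3\log T$ by the monotonicity of $d$. Each value of $s$ accounts for at most one play.

Taylor's formula gives $d(x,y)\ge(x-y)^2/(2\max(x,y))$, so both $d(x,b)$ and $d(x,\mu_i)$ are at least $\delta^2/(8b)$. Consequently
$$\mathbb EN_i(T)\le3+\frac{24b\log T}{\delta^2}+\sum_{s\ge1}e^{-s\delta^2/(8b)}\le3+\frac{b(8+24\log T)}{\delta^2}.\qquad ∎$$

**Proof of Theorem 1.** Write $\bar N_i=\mathbb E[N_i(T)\mid V_0]$ and $I=\{i\in V_0:\Delta_i>0\}$. Since $\mathbb P(\mathcal E^c)\le(1-\alpha)^{|V_0|}\le1/T$,
$$R^\alpha_T\le\Delta_{\max}+\mathbb E\Big[\sum_{i\in I}\Delta_i\bar N_i\ \Big|\ \mathcal E\Big].\tag{8}$$
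On $\mathcal E$, Lemma 6 applies with $b=\mu^*_\alpha$ and gives (2).

For (3), continue on $\mathcal E$, where $|I|\le|V_0|-1\le(\log T)/h$. Let $Q$ be the square root in (3), and put
$$B=\mu^*_\alpha(8+24\log T),\qquad M_i=(\bar N_i-3)_+ .$$
Then $\delta_i^2M_i\le B$ and $\sum_iM_i\le T$. By Cauchy–Schwarz,
$$\sum_{i\in I}\delta_iM_i\le\sum_{i\in I}\sqrt{BM_i}\le\sqrt{B|I|T}\le\sqrt{8/3}\;Q .$$

Choose $j\in V^*_\alpha$ with $\mu_j=\mu^*_\alpha$. As $c_j\ge c^*_\alpha$, inequality (4) gives $\Delta_i\le1.1Lc^*\delta_i+\eta c^*$. We also have $\eta T\le Q/5$, either because $\eta=0$ or because $\eta=O(n^{-1/2})$ and $n\ge n_0T$. Hence
$$\sum_{i\in I}\Delta_iM_i\le\big(1.1\sqrt{8/3}\,L+1/5\big)c^*Q\le2Lc^*Q .$$
Substituting $\bar N_i\le M_i+3$ in (8) proves (3).

Finally, fix a block model and $\alpha$. By (1) and Lemma 5, each $i\in I$ has either $\Delta_i\le\eta c^*$ or $\delta_i\ge g$, for a constant $g>0$ depending only on the model. Thus
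$$\sum_{i\in I}\Delta_iM_i\le c^*\big(Q/5+|I|B/g^2\big).$$
Since $|I|B=O(\log^2T)$, this is at most $2c^*Q$ for large $T$, which proves the last assertion. ∎

**Proof of Proposition 2.** We use the standard two-point argument. Let $\epsilon=1/(20T)$, and take two communities of size $N=n/2$ with
$$k=\epsilon,\qquad\theta_1=1\pm2\epsilon,\qquad\theta_2=1-8\epsilon,\qquad K_{ll}=k+2\theta_l .$$
The largest eigenvalue of $K/2$ lies in $[\theta_1,\theta_1+\epsilon]$. The minus sign therefore gives a subcritical model and the plus sign a supercritical one. The second model of each pair is obtained by exchanging $K_{11}$ and $K_{22}$.

For fixed $\tau<1$, the expected component size of a vertex in the Erdős–Rényi graph $G(N,1-e^{-\tau/N})$ tends to $1/(1-\tau)$ (see, e.g., Ráth, 2017, Theorem 1.4). Applying this inside $H_1$ with $\tau=1-2\epsilon$ shows that $c^*\ge1/(3\epsilon)$ for large $n$. For $i\in H_2$, a union bound over the first edge of a path gives
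$$c_i\le1+\sum_up_{iu}c_u\le1+\epsilon c^*+\theta_2c_i .$$
Hence $c_i\le(1+\epsilon c^*)/(8\epsilon)\le c^*/2$. In either model of the pair, then, $c^*_{1/4}=c^*$, and each play in the worse community costs at least $c^*/2$.

For any node, the probabilities of its edges in the two models differ by at most $\theta_1-\theta_2\le10\epsilon$ in total. We can therefore couple the two runs of the learner so that all actions and observations agree with probability at least $1-10\epsilon T=1/2$. On this event, every play lies in the worse community of one of the models. The two regrets add up to at least $c^*T/4$, and the claim follows. ∎

## References

F. Ball. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. *Advances in Applied Probability*, 18(2):289–310, 1986.

B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 31(1):3–122, 2007.

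O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 41(3):1516–1541, 2013.

L. Lichev, D. Mitsche and G. Perarnau. Percolation on dense random graphs with given degrees. arXiv:2202.02274, 2022.

G. Lugosi, G. Neu and J. Olkhovskaya. Online influence maximization with local observations. In *Algorithmic Learning Theory*, PMLR 98:557–580, 2019.

G. Lugosi, G. Neu and J. Olkhovskaya. Learning to maximize global influence from local observations. arXiv:2109.11909, 2021.

B. Ráth. A moment-generating formula for Erdős–Rényi component sizes. arXiv:1707.05169, 2017.
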